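# Optimal Blind Attacks on Machine Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind attacker corrupts a training set with draws from a distribution chosen without knowledge of the true parameter, leaving a fraction $\alpha$ of genuine data. Beatson, Wang and Liu analyzed the uniform attack and left the optimality of attacks open. We find the best attack against an informed learner. If the model has Shtarkov integral $S$, injecting its normalized maximum likelihood distribution reduces the effective sample size from $n$ to $n\alpha^2S/(1-\alpha+\alpha S)$. The guarantee concerns the risk itself, for every sample size, prior and quadratic loss. For complete continuous models, the constant is exact and no other attack attains it. We also show that the total variation inequality stated for the uniform attack fails in general, and we identify the quantity that must replace the volume in it. Finally, for high-dimensional product models, we find the exact exponent of the best pairwise KL contraction. Injection does asymptotically no better than deletion until $\log(1/\alpha)$ reaches the Shannon capacity of the model.

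## 1 Introduction

A learner that gathers data from the public can be attacked by anyone able to submit a data point. Such an attacker often knows what kind of model is being fitted, but has seen neither the training set nor the parameter that generated it. A user who hides genuine activity among fabricated records is in a similar position. Both need one distribution of fake data that works whatever the truth may be.

Beatson, Wang and Liu [1] formalized this "blind attacker". Their main theorem concerns an attacker who injects uniform noise on a compact sample space $\mathcal Z$, turning each distribution $F_i$ into a mixture $P_i$. It states that

$$
D_{\rm KL}(P_i\|P_j)+D_{\rm KL}(P_j\|P_i)\le \frac{\alpha^2}{1-\alpha}\,\|F_i-F_j\|_{\rm TV}^2\,{\rm Vol}(\mathcal Z). \tag{1}
$$

By comparing Le Cam and Fano bounds, they read this as a reduction of the sample size to $n\alpha^2{\rm Vol}(\mathcal Z)/(1-\alpha)$. This leaves open whether the risk itself behaves in this way, and whether another attack does better. Moreover, (1) can fail for continuous data (Section 3.3).

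In this paper we optimize over all malicious distributions, with no compactness assumption. Our main result is that, for complete continuous models, the best achievable effective sample size is exactly

$$
n\cdot\frac{\alpha^2S}{1-\alpha+\alpha S},\qquad S=\int\sup_\theta f_\theta ,
$$

and that the only attack achieving it has density $\sup_\theta f_\theta/S$. We then give the sharp form of (1), and matching bounds for high-dimensional parametric models.

## 2 Setting and contributions

### 2.1 Setting

The model is a family $\mathcal F=\{F_\theta:\theta\in\Theta\}$ with at least two distinct members and with densities $f_\theta$ relative to a $\sigma$-finite measure $\mu$. The attacker knows $\mathcal F$ and $\alpha\in(0,1)$, and picks any probability measure $G$ on $\mathcal Z$. The learner knows $G$ and $\alpha$, and observes $n$ independent draws from

$$
P_\theta=\alpha F_\theta+(1-\alpha)G .
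$$

This is the "informed learner" of [1]. Our lower bounds on risk also apply to a learner who does not know $G$.

Theorems 1 and 2 give the optimal attack and its exact effect. Theorem 3 repairs and sharpens (1). Theorem 4 treats product models.

### 2.2 Related work

The closest work after [1] concerns strong data processing. Injection can be simulated from deletion, so it contracts KL divergence by a factor of at most $\alpha$; this is the Doeblin bound [2, 3]. When $\mathcal F$ consists of all distributions on $k$ letters and $G$ is uniform, injection is the Potts channel, whose exact contraction coefficient was computed by Gu and Polyanskiy [4]. We allow general models and optimize over $G$.

Contraction bounds are also known under local differential privacy [5], but injection on a continuous space is not $\varepsilon$-locally private for any finite $\varepsilon$. Grosse, Saeidian, Oechtering and Skoglund [6] go beyond local privacy by restricting the input distributions and bounding pointwise maximal leakage. In Huber's contamination model [7, 8], the contaminating distribution is unknown and may depend on $\theta$, so those lower bounds do not apply here.

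Several of our tools are borrowed.

- Lemma 1 adapts the theory of the "less noisy" order of Körner and Marton to a restricted family of inputs. Comparison with erasure and tensorization appear in Polyanskiy and Wu [2], and the $\chi^2$ characterization in Makur and Polyanskiy [3].
- The normalized maximum likelihood distribution was introduced by Shtarkov [9] for universal coding.
- The attack in Theorem 3 is Maurey's change of density [10], and the dimension bound comes from Lewis [11].
- The exponent in Theorem 4 has the form of the soft-covering exponent [12, 13], and its converse uses the change of measure customary for error exponents. In soft covering the reference law is a prescribed output distribution. Our converse covers every $G$, product or not.

To our knowledge, the optimality and uniqueness results for blind attacks are new.

Section 3 defines effective sample size. Section 4 states the main results, and Section 5 applies them to mean estimation and regression. Section 6 concludes. Proofs are in the appendix.

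## 3 Background and problem formulation

### 3.1 Notation

Integrals are with respect to $\mu$, and $0/0=0$. The envelope $\bar f$ is the a.e. smallest function that dominates each $f_\theta$ a.e. It is the supremum of a countable subfamily. We restrict $\mu$ to $\{\bar f>0\}$ and call $S=\int\bar f\in[1,\infty]$ the *Shtarkov integral*.

We write $g$ for the density of the absolutely continuous part of $G$, and put

$$
\lambda=\frac{1-\alpha}{\alpha},\qquad p_f=\alpha f+(1-\alpha)g,\qquad w_\theta=\frac{f_\theta}{f_\theta+\lambda g},\qquad B(G)=\operatorname{ess\,sup}\frac{\bar f}{g}.
$$

Thus $w_\theta(z)$ is the probability that an observation at $z$ is genuine. The function

$$
\psi(b)=\frac{\alpha^2b}{1-\alpha+\alpha b}=\frac{\alpha b}{b+\lambda},\qquad \psi(\infty)=\alpha,
$$

is strictly increasing. Finally, $J(P,Q)=D_{\rm KL}(P\|Q)+D_{\rm KL}(Q\|P)$.

We call $\mathcal F$ *complete* if it has a countable subfamily $(f_i)$ such that any $u$ with $\int u^2f_i<\infty$ and $\int uf_i=0$ for all $i$ vanishes a.e. There are two main examples.

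- An exponential family with a one-to-one natural statistic is complete if its parameter set has nonempty interior, by uniqueness of Laplace transforms.
- A family on $[0,1]^k$ is complete if it contains the uniform density and a small perturbation of it by each nonconstant trigonometric basis function. This covers the usual Hölder and Sobolev classes.

### 3.2 Minimax framework

The learner estimates a functional $\tau(\theta)$, with values in a separable Hilbert space, under the loss $\|\hat\tau-\tau(\theta)\|^2$. All priors $\pi$ are finitely supported. We write $\mathfrak B_n^G(\pi,\tau)$ and $\mathfrak M_n^G(\tau)$ for the Bayes and minimax risks under attack. We write $\mathfrak B_n$ and $\mathfrak M_n$ for these risks with $n$ clean observations.

In the *$\eta$-thinned* experiment, each of $n$ clean observations is kept with probability $\eta$ and is otherwise replaced by a blank. Its Bayes risk is $\mathfrak B_n^\eta(\pi,\tau)$.

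We use the Kneser–Fan minimax theorem [14]. If $X$ is compact and convex, $Y$ is convex, and a real function $\phi(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_y\phi=\sup_y\min_x\phi$.

### 3.3 Blind attacker, informed learner

Inequality (1) cannot serve as a general measure of an attack. On $[0,1]$, take $f_{1,2}=1\pm\frac12(\mathbb 1_{[0,\delta]}-\mathbb 1_{(\delta,2\delta]})$. These densities meet the hypotheses of [1, Theorem 1]. Under the uniform attack,

$$
J(P_1,P_2)=2\delta\alpha\log\frac{2+\alpha}{2-\alpha}\ge2\delta\alpha^2 .
$$

Even if $\|\cdot\|_{\rm TV}$ is read as the full $L^1$ norm, the right side of (1) is $4\delta^2\alpha^2/(1-\alpha)$. So (1) fails for $\delta<(1-\alpha)/2$.

We therefore define effective sample size through risk. Say that $G$ is *$\eta$-effective at $n$* if

$$
\mathfrak B_n^G(\pi,\tau)\ge\mathfrak B_n^\eta(\pi,\tau)\qquad\text{for all }\pi\text{ and }\tau .
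$$

Let $\eta(G)$ be the least $\eta\in[0,1]$ for which this holds at every $n$. The quantifier over priors expresses blindness: one attack must work in every part of $\Theta$. We also use the pairwise coefficient

$$
\eta_J(G)=\sup\Big\{\frac{J(P_\theta,P_{\theta'})}{J(F_\theta,F_{\theta'})}:0<J(F_\theta,F_{\theta'})<\infty\Big\}.
$$

Call $(f,h)$ *admissible* if $f=\sum_i\pi_if_{\theta_i}$ and $h=\sum_ia_if_{\theta_i}$ are finite sums with $\pi_i>0$, $\sum\pi_i=1$ and $\sum a_i=0$.

**Lemma 1** (One observation suffices). *The attack $G$ is $\eta$-effective at every $n$ if and only if it is so at $n=1$, and this holds if and only if*

$$
\alpha^2\int\frac{h^2}{p_f}\le\eta\int\frac{h^2}{f}\qquad\text{for all admissible }(f,h). \tag{2}
$$

*In that case, the KL divergence between any two finite mixtures of the laws $P_\theta^{n}$ is at most its value in the $\eta$-thinned experiment. In particular, $\eta_J(G)\le\eta(G)$.*

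*If $\mathcal F$ is convex, then $\eta_J(G)=\eta(G)$, and effectiveness at any one $n\ge1$ implies (2).*

## 4 Main results

### 4.1 The optimal attack

**Theorem 1** (Envelope attack). *For every model and every attack, $\eta(G)\le\psi(B(G))$. If $S<\infty$, the attack $G^*$ with density $\bar f/S$ therefore satisfies*

$$
\eta(G^*)\le\eta^*:=\frac{\alpha^2S}{1-\alpha+\alpha S}.
$$

*In particular, under $G^*$, $D_{\rm KL}(P_\theta\|P_{\theta'})\le\eta^*D_{\rm KL}(F_\theta\|F_{\theta'})$ for all $\theta,\theta'$.*

The proof bounds the integrand in (2) pointwise. Since the theorem compares risks, lower bounds for the clean problem transfer to the attacked problem however they were proved.

**Corollary 1.1** (Minimax risk under envelope attack). *Let $\tau$ be bounded and $N\sim{\rm Bin}(n,\eta^*)$. For every $m$,*

$$
\mathfrak M_n^{G^*}(\tau)\ge\Pr(N\le m)\,\mathfrak M_m(\tau).
$$

*In particular, $\mathfrak M_n^{G^*}(\tau)\ge\frac12\mathfrak M_{\lceil\eta^*n\rceil}(\tau)$. The same holds, with the same attack, on every subset of $\Theta$.*

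**Corollary 1.2** (Other losses). *Let $L(\theta,\theta')=\|\tau(\theta)-\tau(\theta')\|^2$ for some bounded $\tau$. For estimators with values in $\Theta$, the minimax $L$-risk under $G^*$ is at least $1/8$ of the minimax $L$-risk with $\lceil\eta^*n\rceil$ clean observations.*

Such losses include squared Hellinger distance, Hamming distance and the zero–one loss of a test. They also include the $L^1$ distance between densities on $\mathbb R^k$: take $\tau(\theta)$ to be the indicator of the region under $f_\theta$.

We now show that Theorem 1 cannot be improved.

**Theorem 2** (Optimality and uniqueness). *Let $\mathcal F$ be complete.*

*(a) If $\mu$ has no atoms, then $\eta(G)=\psi(B(G))$ for every $G$. Hence, if $S<\infty$,*

$$
\min_G\eta(G)=\frac{\alpha^2S}{1-\alpha+\alpha S},
$$

*and $G^*$ is the only minimizer. If $S=\infty$, then $\eta(G)=\alpha$ for every $G$.*

*(b) For arbitrary $\mu$, every attack satisfies $\eta(G)\ge\psi((S-1)/2)$.*

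The proof uses completeness to concentrate $h$ in (2) on the region where the attacker has placed too little mass.

**Remarks.** For a complete continuous model on a space of finite volume, the uniform attack has the exact value $\psi(\|\bar f\|_\infty{\rm Vol}(\mathcal Z))$. It is optimal only if the envelope is constant. For example, take $f_\theta(z)=\theta z^{\theta-1}$ on $[0,1]$ with $\theta\in[\frac12,1]$. The uniform attack has $\eta=\alpha$, the same as deletion. Since $\bar f\le z^{-1/2}$, the envelope attack has $\eta\le2\alpha^2/(1+\alpha)$.

When densities are at most one, as on a finite alphabet, $S\le{\rm Vol}(\mathcal Z)$. Then $\eta^*$ is strictly below the fraction $\alpha^2{\rm Vol}(\mathcal Z)/(1-\alpha)$ of [1]. Unlike that fraction, $\eta^*$ is always below $\alpha$.

For convex models, Lemma 1 shows that Theorem 2 holds at each fixed $n$, and also for $\eta_J$.

### 4.2 Bounds in total variation

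We return to inequalities of the form (1). Let $U$ be the set of normalized differences $(f_\theta-f_{\theta'})/\|f_\theta-f_{\theta'}\|_1$, and define

$$
V=\sup\Big(\int\sqrt{\textstyle\sum_i\pi_iu_i^2}\Big)^2,\qquad
K_\alpha=\inf_G\sup_{F_\theta\ne F_{\theta'}}\frac{J(P_\theta,P_{\theta'})}{\|f_\theta-f_{\theta'}\|_1^2}.
$$

The first supremum is over finitely many $u_i\in U$ and probability weights $\pi_i$.

**Theorem 3** (Change-of-density attack). *If $V<\infty$, there is an attack, independent of $\alpha$, such that*

$$
J(P_\theta,P_{\theta'})\le\frac{\alpha^2}{1-\alpha}\,\|f_\theta-f_{\theta'}\|_1^2\;V\qquad\text{for all }\theta,\theta'.
$$

*For every model, $K_\alpha/\alpha^2\to V\in[1,\infty]$ as $\alpha\to0$. If $S<\infty$, then $K_\alpha\ge\alpha^2V/(1-\alpha+\alpha S)$ for all $\alpha$. Finally, $V\le\dim\operatorname{span}U$.*

**Remarks.** Thus $V$ is the smallest constant that can replace ${\rm Vol}(\mathcal Z)$ in (1), read with the $L^1$ norm, under any attack. In particular, $V\le{\rm Vol}(\mathcal Z)$ whenever (1) holds for all $\alpha$. For mixtures of $k$ known components on any space, $V\le k-1$.

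For the densities on $[0,1]$ with values in $[\frac12,\frac32]$, taking $k$ differences with disjoint supports gives $V\ge k$ for every $k$. Here $S=\frac32$, so no attack satisfies a bound of the form (1), while Theorem 1 applies.

### 4.3 Product models

For a nonconvex model, $\eta_J$ can be smaller than $\eta$, and it calls for a different attack. Let $\Theta=\mathcal T^d$ and $F_\theta=F_{\theta_1}\otimes\dots\otimes F_{\theta_d}$.

Assume that the base family $\{F_t:t\in\mathcal T\}$ has positive densities, a finite Shtarkov integral, and $0<\sup J(F_t,F_{t'})<\infty$. Assume also that for each $k>2$ there is a constant $c_k$ with

$$
\|\log(f_t/f_{t'})\|_{L^k(F_t)}\le c_k\sqrt{J(F_t,F_{t'})}\qquad\text{for all }t,t'. \tag{3}
$$

These conditions hold for any minimal exponential family with $\mathcal T$ in a compact subset of the interior of the natural parameter space. There, the left side of (3) is $O(|t-t'|)$ and $J\asymp|t-t'|^2$.

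For $a\in(1,2]$, put

$$
I_a(\pi)=\frac a{a-1}\log\int\Big(\sum_t\pi_tf_t^a\Big)^{1/a},
$$

and let $I_1(\pi)$ be the mutual information between $t\sim\pi$ and $Z\sim F_t$. The Rényi capacity is $C_a=\sup_\pi I_a(\pi)$, which is finite here, and $C_1$ is the Shannon capacity. By [15, Theorem 1], there is a *Rényi center* $G_a$ with $\sup_tD_a(F_t\|G_a)=C_a$, where $D_a$ is Rényi divergence.

**Theorem 4** (Capacity threshold and Rényi attack). *Let $d\to\infty$, and take infima over all attacks on $\mathcal Z^d$.*

*(a) If $\limsup d^{-1}\log(1/\alpha)<C_1$, then $\inf_G\eta_J(G)=(1-o(1))\,\alpha$.*

*(b) If $\alpha=e^{-rd}$ with $r>0$, then*

$$
\inf_G\eta_J(G)=\alpha\,e^{-dE(r)+o(d)},\qquad E(r)=\sup_{0\le\rho\le1}\rho\,(r-C_{1+\rho}).
$$

*Attacks of the form $G_{1+\rho}^{\otimes d}$ suffice to achieve this exponent.*

**Remarks.** Since $C_a$ is nondecreasing and continuous in $a$ [15], $E(r)>0$ exactly when $r>C_1$. Below this threshold, injection is asymptotically no better than deletion. The $\alpha^2$ scaling of [1] corresponds to $\rho=1$, with $e^{dC_2}$ in place of the volume.

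## 5 Minimax rates of convergence under blind attack

In the two smooth models below, the Fisher information under attack is

$$
\mathcal I_G(\theta)=\alpha\,\mathbb E_{F_\theta}\big[w_\theta\,\nabla_\theta\log f_\theta\,(\nabla_\theta\log f_\theta)^\top\big].
$$

The quantity $\operatorname{tr}\mathcal I_G(\theta)^{-1}/n$ is the local asymptotic minimax bound for squared error at $\theta$, and it is the asymptotic variance of an efficient estimator [16, Chapter 2]. The largest such variance that a blind attacker can force at every $\theta$ is $\mathfrak R/n$, where

$$
\mathfrak R=\sup_G\inf_\theta\operatorname{tr}\mathcal I_G(\theta)^{-1}.
$$

### 5.1 Mean estimation

Let $F_\theta=N(\theta,I_d)$ and $\Theta=(-R,R)^d$. The sample space is unbounded, so there is no uniform attack.

**Proposition 1** (Gaussian mean under optimal attack). *For all $d$, $R$ and $\alpha$,*

$$
\min_G\eta(G)=\psi\big((1+R\sqrt{2/\pi})^d\big),
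$$

*and the minimum is attained only by $g(z)\propto\exp(-\operatorname{dist}(z,\Theta)^2/2)$. For fixed $R$ and $\alpha=e^{-rd}$, we have $\mathfrak R=\alpha^{-1}e^{dE(r)+o(d)}$.*

### 5.2 Linear regression with random design

Let $Z=(X,Y)$ with $Y=\langle X,\theta\rangle+\xi$ and $\|\theta\|<R$. Here $X\sim N(0,I_d)$ and $\xi\sim N(0,1)$ are independent. The attacker may forge both covariates and responses.

**Proposition 2** (Linear regression under optimal attack). *Up to universal constant factors, for all $d$, $R$ and $\alpha$,*

$$
\mathfrak R\asymp d\Big(\frac1\alpha+\frac{1-\alpha}{\alpha^2(1+R)}\Big).
$$

*This order is attained by injecting independent $X\sim N(0,I_d)$ and $Y\sim N(0,4(1+R^2))$.*

## 6 Discussion

For complete continuous models, the power of a blind attacker is determined by the Shtarkov integral. The optimal attack does not depend on the injection rate, the sample size or the functional being estimated.

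The results have limits. With atoms, Theorem 2 only places the optimum between $\psi((S-1)/2)$ and $\psi(S)$. For nonconvex models, its converse concerns guarantees valid at all sample sizes, and Theorem 4(b) determines the pairwise optimum only to exponential order. We do not know whether Corollary 1.2 extends to every metric loss. We also leave open the optimal attack against a learner who does not know $G$.

## References

1. A. Beatson, Z. Wang and H. Liu, Blind attacks on machine learners, *Neural Information Processing Systems*, 2016.
2. Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, arXiv:1508.06025.
3. A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, arXiv:1609.06877.
4. Y. Gu and Y. Polyanskiy, Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, arXiv:2005.05444.
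5. J. Duchi, M. Jordan and M. Wainwright, Local privacy, data processing inequalities, and statistical minimax rates, arXiv:1302.3203.
6. L. Grosse, S. Saeidian, T. Oechtering and M. Skoglund, Contraction and statistical inference under privacy for uniformly bounded distributions, arXiv:2609.28297; see also arXiv:2601.09498.
7. M. Chen, C. Gao and Z. Ren, A general decision theory for Huber's $\epsilon$-contamination model, arXiv:1511.04144.
8. S. Vallinayagam, A. Pensia and V. Jog, On the sample complexity of robust binary hypothesis testing, arXiv:2605.24741.
9. Yu. Shtarkov, Universal sequential coding of single messages, *Problems of Information Transmission*, 1987, **23**.
10. B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque*, 1974, **11**.
11. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Mathematica*, 1978, **63**.
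12. M. Hayashi, General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel, *IEEE Trans. Inf. Theory*, 2006, **52**.
13. M. Bastani Parizi, E. Telatar and N. Merhav, Exact random coding secrecy exponents for the wiretap channel, *IEEE Trans. Inf. Theory*, 2017, **63**.
14. K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA*, 1953, **39**.
15. B. Nakiboğlu, The Rényi capacity and center, arXiv:1608.02424.
16. P. Bickel, C. Klaassen, Y. Ritov and J. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, 1993.

## Appendix

We use repeatedly that, for $x,y\ge0$,

$$
\frac{(x-y)^2}{\max(x,y)}\le(x-y)\log\frac xy\le\frac{(x-y)^2}{\min(x,y)}. \tag{4}
$$

The singular part of $G$ is common to all $P_\theta$ and contributes nothing to divergences between them.

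### A.1 Proof of Lemma 1

For an experiment with densities $e_1,\dots,e_k$, weights $\pi_i>0$ and reals $a_i$, define

$$
\Gamma(\pi,a)=\int\frac{(\sum_ia_ie_i)^2}{\sum_i\pi_ie_i}.
$$

If $\pi$ is a prior and $\tau$ is real-valued, the posterior mean has risk $\sum\pi_i\tau_i^2-\Gamma(\pi,a)$, where $a_i=\pi_i\tau_i$. For Hilbert-valued $\tau$, we sum over coordinates. So effectiveness at $n$ means that $\Gamma$ is always at most as large under attack as under thinning.

*One observation.* Allow unnormalized weights, and put

$$
\Pi=\sum\pi_i,\qquad A=\sum a_i,\qquad f=\Pi^{-1}\sum\pi_if_{\theta_i},\qquad h=\sum a_if_{\theta_i}-Af .
$$

Then $(f,h)$ is admissible, and every admissible pair arises in this way. With $P_f=\alpha f\mu+(1-\alpha)G$, we have $\sum\pi_iP_{\theta_i}=\Pi P_f$ and $\sum a_iP_{\theta_i}=AP_f+\alpha h\mu$. The thinned laws decompose likewise. Since $\int h=0$,

$$
\Gamma_{\rm attack}=\frac1\Pi\Big(A^2+\alpha^2\!\int\frac{h^2}{p_f}\Big),\qquad
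\Gamma_{\rm thin}=\frac1\Pi\Big(A^2+\eta\!\int\frac{h^2}{f}\Big).
$$

Thus (2) is equivalent to effectiveness at $n=1$.

*Many observations.* Assume (2), and replace attacked observations by thinned ones, one at a time. At each step, fix the other $n-1$ observations, and let $\ell_i$ be their likelihood under $\theta_i$. The integral over the remaining observation is the one-observation $\Gamma$ with weights $\pi_i\ell_i$ and coefficients $a_i\ell_i$, where indices with $\ell_i=0$ are dropped. The replacement cannot decrease it. Integrating over the other observations proves effectiveness at $n$.

*Divergences.* Let $m_0,m_1$ be the mixture densities for priors $\pi^0,\pi^1$. Integrating the identity

$$
y\log\frac yx-y+x=\int_0^1(1-t)\frac{(y-x)^2}{(1-t)x+ty}\,dt
$$

gives

$$
D_{\rm KL}(m_1\|m_0)=\int_0^1(1-t)\,\Gamma\big((1-t)\pi^0+t\pi^1,\ \pi^1-\pi^0\big)\,dt .
$$

This proves the KL comparison. For point priors and $n=1$, the thinned divergence is $\eta D_{\rm KL}(F_\theta\|F_{\theta'})$, so $\eta_J(G)\le\eta(G)$.

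*Convex models.* For admissible $(f,h)$, the ratio $h/f$ is bounded, and $f_\pm=f\pm th$ lie in $\mathcal F$ for small $t$. Taylor expansion gives

$$
J(F_+,F_-)=4t^2\!\int\frac{h^2}f+o(t^2),\qquad J(P_+,P_-)=4t^2\alpha^2\!\int\frac{h^2}{p_f}+o(t^2).
$$

So (2) holds with $\eta=\eta_J(G)$.

Now fix $n$, and take the uniform prior on $f_\pm$ with $\tau=\pm1$. The likelihood ratios relative to $P_f^n$ are $\prod_j(1\pm t\sigma(Z_j))$. Here $\sigma=\alpha h/p_f$, set to zero on the singular part of $G$, is bounded and centered. Hence $\Gamma_{\rm attack}=nt^2\alpha^2\int h^2/p_f+o(t^2)$. In the same way, $\Gamma_{\rm thin}=nt^2\eta\int h^2/f+o(t^2)$. So effectiveness at $n$ implies (2). ∎

### A.2 Proof of Theorem 1 and its corollaries

Any finite mixture $f$ satisfies $f\le\bar f$. Therefore $\alpha^2f/p_f=\psi(f/g)\le\psi(B(G))$ on $\{f>0\}$. Multiplying by $h^2/f$ and integrating gives (2) with $\eta=\psi(B(G))$. Since $B(G^*)=S$, Lemma 1 proves the theorem.

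For Corollary 1.1, condition on the positions of the blanks. Clean Bayes risk is nonincreasing in the sample size, so

$$
\mathfrak M_n^{G^*}(\tau)\ge\mathfrak B_n^{\eta^*}(\pi,\tau)=\sum_k\Pr(N=k)\,\mathfrak B_k(\pi,\tau)\ge\Pr(N\le m)\,\mathfrak B_m(\pi,\tau).
$$

It remains to check that $\sup_\pi\mathfrak B_m=\mathfrak M_m$. By projection, we may restrict to estimators with values in a closed ball containing $\tau(\Theta)$. These form a convex, weakly compact subset of the Hilbert-valued $L^2$ space of a probability measure equivalent to $\mu^m$. On this set, average risk is convex and norm-continuous, hence weakly lower semicontinuous. It is affine in $\pi$, so the minimax theorem applies.

The factor $\frac12$ follows because a binomial median is at most the ceiling of the mean. The argument is unchanged on a subset of $\Theta$.

For Corollary 1.2, an estimator $\hat\theta$ yields the estimator $\tau(\hat\theta)$ with the same loss. Conversely, moving $\hat\tau$ to an almost nearest point of a countable dense subset of $\tau(\Theta)$ at most doubles its error, up to an arbitrarily small amount. So in any experiment, the minimax $L$-risk lies between $\mathfrak M(\tau)$ and $4\mathfrak M(\tau)$. Now apply Corollary 1.1. ∎

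### A.3 Proof of Theorem 2

Let $\eta=\eta(G)$, which is at most $\alpha$ by Theorem 1. If $\eta=\alpha$, both lower bounds are immediate. Otherwise, write $\eta=\psi(b)$ with $b<\infty$.

**Claim.** *For every finite mixture $f_0$ of members of $\mathcal F$, the set $\{f_0>bg\}$ does not contain two disjoint sets of positive measure.*

Fix $\epsilon\in(0,1)$. Let $f=(1-\epsilon)f_0+\epsilon\tilde f$, where $\tilde f$ mixes the countable subfamily in the definition of completeness with positive weights. Write $f=\sum_{i\ge1}\pi_if_i$ with $f_i\in\mathcal F$ and $\pi_i>0$, and let $F=f\mu$. Completeness, applied to $\mathbb 1\{f=0\}$, shows that $f>0$ a.e.

Let $h$ be a finite combination of the $f_i$ whose coefficients sum to zero. For large $k$, the pair $(f^{(k)},h)$ is admissible, where $f^{(k)}$ is the normalized $k$th partial sum of $f$. Also, $h^2/f^{(k)}\le C|h|$ with $C$ independent of $k$. Apply (2), with Fatou's lemma on the left and dominated convergence on the right. This gives

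$$
\int Wv^2\,dF\le\eta\int v^2\,dF,\qquad\text{where } v=h/f\text{ and } W=\psi(f/g)\le\alpha. \tag{5}
$$

These functions $v$ are dense in the mean-zero subspace $L^2_0(F)$. Indeed, suppose that $u\in L^2_0(F)$ is orthogonal to every $(f_i-f_j)/f$. Then $\int uf_i$ does not depend on $i$, and so equals $\int uf=0$. Since $\int u^2f_i\le\pi_i^{-1}\int u^2f<\infty$, completeness gives $u=0$.

As $W$ is bounded, (5) extends to all of $L^2_0(F)$. If $\{W>\eta\}$ contained disjoint sets $A,A'$ of positive measure, then $v=\mathbb 1_A/F(A)-\mathbb 1_{A'}/F(A')$ would violate (5). Finally,

$$
\{W>\eta\}=\{f>bg\}\supseteq\{(1-\epsilon)f_0>bg\},
$$

and the last set increases to $\{f_0>bg\}$ as $\epsilon\downarrow0$. This proves the claim.

(a) If $\mu$ has no atoms, the claim gives $f_\theta\le bg$ a.e. for each $\theta$. Hence $B(G)\le b$, and Theorem 1 gives $\eta(G)=\psi(B(G))$.

If $B(G)<\infty$, integrating $\bar f\le B(G)g$ shows that $B(G)\ge S$. Equality forces $g\ge\bar f/S$, and therefore $G=G^*$, since both have mass one.

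(b) Suppose that $\{\bar f>2bg\}$ contains disjoint sets $A,A'$ of positive measure. Then some $f_\theta$ exceeds $2bg$ on a part of $A$ of positive measure, and some $f_{\theta'}$ does so on $A'$. The mixture $(f_\theta+f_{\theta'})/2$ contradicts the claim.

So $\{\bar f>2bg\}$ is null or an atom. Densities are a.e. constant on an atom, so $\bar f$ has integral at most one there. Thus $S\le2b+1$. ∎

### A.4 Proof of Theorem 3

*The attack.* We give a direct proof of the case of Maurey's theorem that is needed. Suppose $V<\infty$. Choose $s_k\ge0$ with $s_k^2\in\operatorname{conv}\{u^2:u\in U\}$ and $\int s_k\to\sqrt V$. For $x,y\ge0$,

$$
\sqrt{\frac{x^2+y^2}2}-\frac{x+y}2\ge\frac{(x-y)^2}{8(x+y)} .
$$

By Cauchy–Schwarz and the definition of $V$,

$$
\|s_k-s_l\|_1^2\le2\sqrt V\int\frac{(s_k-s_l)^2}{s_k+s_l}\le16\sqrt V\Big(\sqrt V-\int\frac{s_k+s_l}2\Big)\to0 .
$$

So $s_k\to s$ in $L^1$, with $\int s=\sqrt V$.

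For $u\in U$ and $t>0$, we have $\int\sqrt{s_k^2+tu^2}\le\sqrt{(1+t)V}$, and the same bound passes to $s$. Subtracting $\int s$ and dividing by $t$ gives

$$
\int\frac{u^2}{\sqrt{s^2+tu^2}+s}\le\frac{\sqrt V}2 .
$$

Letting $t\downarrow0$ shows that the density $g=s/\sqrt V$ satisfies $\int u^2/g\le V$. By (4),

$$
J(P_\theta,P_{\theta'})\le\frac{\alpha^2}{1-\alpha}\int\frac{(f_\theta-f_{\theta'})^2}{g}\le\frac{\alpha^2V}{1-\alpha}\|f_\theta-f_{\theta'}\|_1^2 .
$$

*The converse.* Fix finitely many $u_i\in U$ and weights $\pi_i$. Let $m$ be the maximum of the densities that define the $u_i$. For any $G$, by (4) and Cauchy–Schwarz, the supremum in the definition of $K_\alpha$ is at least

$$
\alpha^2\int\frac{\sum\pi_iu_i^2}{(1-\alpha)g+\alpha m}\ge\frac{\alpha^2\big(\int\sqrt{\sum\pi_iu_i^2}\big)^2}{1-\alpha+\alpha\int m}.
$$

Since $\int m\le S$, this gives the lower bound on $K_\alpha$. Since $\int m<\infty$, it also gives $\liminf_{\alpha\to0}K_\alpha/\alpha^2\ge V$ for every model.

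*The dimension bound.* Let $k=\dim\operatorname{span}U<\infty$. By Lewis's theorem [11], this span has a basis $b_1,\dots,b_k$ with $\int b_ib_j/|b|=\delta_{ij}$, where $|b|=(\sum b_i^2)^{1/2}$. In particular, $\int|b|=k$.

For $u=\sum a_ib_i\in U$ we have $|u|\le|a||b|$, so $|a|^2=\int u^2/|b|\le|a|\,\|u\|_1=|a|$. Hence $\int u^2/|b|\le1$. By Cauchy–Schwarz,

$$
\Big(\int\sqrt{\textstyle\sum\pi_iu_i^2}\Big)^2\le\int|b|\cdot\sum_i\pi_i\int\frac{u_i^2}{|b|}\le k. \qquad∎
$$

### A.5 Proof of Theorem 4

**Part (a).** We have $\eta_J\le\alpha$ by Theorem 1. For the lower bound, take any sequence of attacks. Choose $r$ and a prior $\pi$ on $\mathcal T$ with $r<I_1(\pi)$ and $\lambda\le e^{rd}$ for large $d$.

Draw $\theta\sim\pi^{\otimes d}$ and $Z\sim F_\theta$, and let $q=\sum\pi_tf_t$. The ratio $g/q^{\otimes d}$ has mean at most one. Also, $d^{-1}\log(f_\theta/q^{\otimes d})\to I_1(\pi)$ in probability. Hence $\lambda g/f_\theta\to0$ in probability. So there are points $\theta\in(\operatorname{supp}\pi)^d$ with $\mathbb E_{F_\theta}(1-w_\theta)\to0$.

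Every subsequence has a further subsequence on which $\theta_1=t$ is constant. Form $\theta'$ by replacing this coordinate with a fixed $t'$ such that $F_{t'}\ne F_t$. With $\ell=f_{t'}(Z_1)/f_t(Z_1)$,

$$
\frac{J(P_\theta,P_{\theta'})}\alpha=\mathbb E_{F_\theta}\big[(\ell-1)\log(1-w_\theta+w_\theta\ell)\big].
$$

The integrand is nonnegative, $\ell$ has a fixed law, and $w_\theta\to1$ in probability. By Fatou's lemma, the limit inferior is at least $J(F_t,F_{t'})=J(F_\theta,F_{\theta'})$. This proves (a).

**Part (b).** Put $\kappa(G)=\sup_\theta\mathbb E_{F_\theta}w_\theta$.

*Step 1: the upper bound.* Let $\Lambda=\log(f_\theta/f_{\theta'})$. On $\{\Lambda\ge0\}$,

$$
f_\theta-f_{\theta'}\le f_\theta\Lambda,\qquad \log\frac{f_\theta+\lambda g}{f_{\theta'}+\lambda g}\le w_\theta\Lambda .
$$

The second inequality follows from the convexity of $y\mapsto\log(e^y+\lambda g)$. Treating $\{\Lambda<0\}$ symmetrically gives

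$$
J(P_\theta,P_{\theta'})\le\alpha\,\mathbb E_{F_\theta}[w_\theta\Lambda^2]+\alpha\,\mathbb E_{F_{\theta'}}[w_{\theta'}\Lambda^2].
$$

By (3), Minkowski's inequality and Cauchy–Schwarz, $\|\Lambda\|_k^2\le c_k^2\,d\,J(F_\theta,F_{\theta'})$ under either law. Since $0\le w_\theta\le1$, Hölder's inequality yields

$$
\eta_J(G)\le2c_k^2\,d\,\alpha\,\kappa(G)^{1-2/k}.
$$

For $\rho\in[0,1]$ we have $w_\theta\le(f_\theta/\lambda g)^\rho$, so

$$
\kappa(G_{1+\rho}^{\otimes d})\le\lambda^{-\rho}e^{d\rho C_{1+\rho}}=e^{-d\rho(r-C_{1+\rho})+o(1)}. \tag{6}
$$

Let $d\to\infty$, then let $k\to\infty$, and optimize over $\rho$.

*Step 2: reduction of the converse to $\kappa$.* Take $d$ large enough that $\lambda\ge1$. Fix two distinct base densities, at $L^1$ distance $\delta>0$. Fix a member $F_0$ of the product model whose first factor is one of them. For any $G$, set

$$
\Delta=\sup_\theta\int\frac{(f_\theta-f_0)^2}{f_\theta+f_0+\lambda g}.
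$$

By (4), $\sup_\theta J(P_\theta,P_0)\ge\alpha\Delta$. By Cauchy–Schwarz, $\Delta\ge\delta^2/(2+\lambda)\ge\delta^2/(3\lambda)$.

Let $G'=(G+F_0)/2$. Then $f_\theta+\lambda g'$ is at least $(f_\theta+f_0+\lambda g)/2$, and also at least $\lambda f_0/2$. Using $f_\theta^2\le2(f_\theta-f_0)^2+2f_0^2$, we get

$$
\kappa(G')=\sup_\theta\int\frac{f_\theta^2}{f_\theta+\lambda g'}\le4\Delta+\frac4\lambda\le\Big(4+\frac{12}{\delta^2}\Big)\Delta .
$$

Since $J(F_\theta,F_0)=O(d)$, it follows that $\inf_G\eta_J(G)\ge(c\alpha/d)\inf_G\kappa(G)$, with $c>0$ independent of $d$.

*Step 3: a tilted law.* Consider the laws $Q$ of a pair $(t,z)$ whose $t$-marginal is finitely supported and whose conditional densities $q_t$ have $q_t/f_t$ bounded. They form a convex set. Write $q$ for the marginal density of $z$, and put

$$
\mathsf D(Q)=\mathbb E_Q\log\frac{q_t}{f_t},\qquad \mathsf M(Q)=\mathbb E_Q\log\frac q{f_t},\qquad \Phi(Q,\rho)=\mathsf D(Q)+\rho\,(r+\mathsf M(Q)).
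$$

Both logarithms are integrable, because $\mathsf D$ is a finite KL divergence and $\mathsf D-\mathsf M$ is a finite mutual information.

The function $\mathsf D$ is convex, by joint convexity of KL divergence. So is $\mathsf M$: if $Q$ is a proper mixture of $Q^1$ and $Q^2$, then

$$
\mathbb E_{Q^i}\log(q/f_t)=\mathsf M(Q^i)-D_{\rm KL}(q^i\|q)\le\mathsf M(Q^i).
$$

Given $\rho\in(0,1]$ and a prior $\pi$, let

$$
m=\Big(\sum_t\pi_tf_t^{1+\rho}\Big)^{1/(1+\rho)},\qquad N=\int m,\qquad Q(t,z)=\frac{\pi_tf_t(z)^{1+\rho}}{N\,m(z)^{\rho}} .
$$

This law has $q=m/N$. It belongs to our set because $f_t/m\le\pi_t^{-1/(1+\rho)}$. Pointwise,

$$
\log\frac{Q(t,z)}{\pi_tf_t}+\rho\log\frac q{f_t}=-(1+\rho)\log N=-\rho I_{1+\rho}(\pi).
$$

By the chain rule, the first term has $Q$-mean at least $\mathsf D(Q)$. Taking the supremum over $\pi$ gives $\inf_Q\Phi(Q,\rho)\le\rho(r-C_{1+\rho})$. This also holds at $\rho=0$, by taking $q_t=f_t$.

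The minimax theorem, applied to $-\Phi$ with $\rho$ as the compact variable, now gives $\inf_Q\max_\rho\Phi\le E(r)$. So for each $\epsilon>0$ there is a law $Q$ with

$$
\mathsf D+(r+\mathsf M)_+\le E(r)+\epsilon .
$$

*Step 4: change of measure.* Fix this $Q$ and any $\gamma\in(0,\frac14]$. Draw $(\theta,Z)\sim Q^{\otimes d}$, and let $Q_\theta$ be the law with density $q_\theta=\bigotimes_jq_{\theta_j}$. By Markov's inequality and the law of large numbers, for all large $d$ and every $G$, the inequalities

$$
g\le q^{\otimes d}/\gamma,\qquad q^{\otimes d}\le e^{d(\mathsf M+\epsilon)}f_\theta,\qquad q_\theta\le e^{d(\mathsf D+\epsilon)}f_\theta
$$

hold together with probability at least $1-2\gamma$. The first two give

$$
1/w_\theta=1+\lambda g/f_\theta\le(2/\gamma)\,e^{d((r+\mathsf M)_++\epsilon)} .
$$

So there are a parameter $\theta$, with coordinates in the support of the $t$-marginal of $Q$, and a set $A$ such that

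$$
Q_\theta(A)\ge1-2\gamma,\qquad w_\theta f_\theta\ge\frac\gamma2\,e^{-d(E(r)+3\epsilon)}\,q_\theta\quad\text{on }A. \tag{7}
$$

Integrating over $A$ and letting $\epsilon\downarrow0$ shows that $\inf_G\kappa(G)\ge e^{-dE(r)-o(d)}$. Step 2 completes the proof. ∎

### A.6 Proof of Proposition 1

The model is complete, and $\bar f(z)=(2\pi)^{-d/2}\exp(-\operatorname{dist}(z,\Theta)^2/2)$. This integrates to $(1+R\sqrt{2/\pi})^d$, so Theorem 2(a) gives the first statement.

For a unit vector $v$, put $Y=\langle v,Z-\theta\rangle$. Then $v^\top\mathcal I_G(\theta)v=\alpha\,\mathbb E_{F_\theta}[w_\theta Y^2]$. By Hölder's inequality, this is at most $\alpha\,\kappa(G)^{1-2/k}\|Y\|_k^2$, where $Y$ is standard normal. With (6), we obtain $\mathfrak R\ge\alpha^{-1}e^{dE(r)-o(d)}$.

For the converse, use (7). Under $Q_\theta$, the coordinates of $Z-\theta$ are independent. Their laws come from a fixed finite list, and each has positive variance and finite fourth moment. Hence

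$$
\mathbb E_{Q_\theta}Y^2\ge c,\qquad \mathbb E_{Q_\theta}Y^4\le C\,(\mathbb E_{Q_\theta}Y^2)^2,
$$

where $c>0$ and $C\ge1$ depend only on $Q$.

Take $\gamma=1/(8C)$. Cauchy–Schwarz gives $\mathbb E_{Q_\theta}[Y^2\mathbb 1_A]\ge c/2$. So for all large $d$, every attack has a parameter $\theta$ with

$$
\mathcal I_G(\theta)\succeq\tfrac14c\gamma\,\alpha\,e^{-d(E(r)+3\epsilon)}I_d .
$$

Since $\epsilon$ is arbitrary, $\mathfrak R\le\alpha^{-1}e^{dE(r)+o(d)}$. ∎

### A.7 Proof of Proposition 2

Put $s=2\sqrt{1+R^2}$. Since $1/\psi(s)=1/\alpha+(1-\alpha)/(\alpha^2s)$, it suffices to show that $\mathfrak R\asymp d/\psi(s)$.

For a unit vector $v$, let $T=\xi^2\langle X,v\rangle^2$. Then $\mathbb ET=1$, $\mathbb ET^2=9$, and $v^\top\mathcal I_G(\theta)v=\alpha\,\mathbb E[w_\theta T]$.

Under the stated attack, $w_\theta\le f_\theta/(\lambda g)\le(s/\lambda)e^{Y^2/(2s^2)}$. Under $F_\theta$, the response $Y$ is centered Gaussian with variance at most $s^2/4$, so $\mathbb Ee^{Y^2/s^2}\le\sqrt2$. By Cauchy–Schwarz and $w_\theta\le1$,

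$$
v^\top\mathcal I_G(\theta)v\le\alpha\min(1,4s/\lambda)\le5\psi(s).
$$

Thus $\mathfrak R\ge d/(5\psi(s))$.

Now let $G$ be arbitrary, and draw $\theta=te_1$ with $t$ uniform on $(-R,R)$. Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$. The marginal density of a clean observation satisfies

$$
q(x,y)\le\varphi_d(x)\min\Big(1,\frac1{2R|x_1|}\Big).
$$

Take $\gamma=1/200$. Each of the events $\{g\le q/\gamma\}$, $\{|X_1|\ge\gamma\}$ and $\{|\xi|\le\gamma^{-1/2}\}$ fails with probability at most $\gamma$. So for some $t$, their intersection $A$ has $F_\theta(A)\ge1-3\gamma$.

On $A$ we have $g/f_\theta\le C/s$ for a universal constant $C\ge1$, and hence $\alpha w_\theta\ge\psi(s)/C$. Also, $\mathbb E[T\mathbb 1_A]\ge1-3\sqrt{3\gamma}\ge\frac12$ for every unit vector $v$. Therefore $\mathcal I_G(\theta)\succeq\psi(s)I_d/(2C)$, and $\mathfrak R\le2Cd/\psi(s)$. ∎
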